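# Nearly Tight Sum-of-Squares Lower Bounds for Subspaces of Fixed Codimension with Applications to Robust Subspace Learning and Co-Sparse Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace of $\mathbb R^D$ can be learned efficiently from $N$ inliers when the number $M$ of random outliers grows like $N^2$, whereas exhaustive search tolerates any $M$. We prove a quadratic barrier for the sum-of-squares (SoS) hierarchy. Consider noiseless Gaussian data, fixed codimension, $N\ge D$ and polynomially many points. If $M\ge N^2/D^{1-\epsilon}$, then SoS of degree $D^{\Omega(\epsilon)}$ cannot refute the existence of such a subspace in pure noise. This remains true after adding low-degree polynomial constraints that a true solution satisfies with a margin, and the threshold $N^2/D$ is tight up to polylogarithmic factors. More generally, for a small inlier fraction $\alpha$, nearly Gaussian outliers and $k-1$ matching moments ($k$ even), the lower bound holds up to nearly $D^{k/2}/\alpha^2$ points. The proof follows the Cholesky factorization of a moment matrix, as a formal power series, while points are added one at a time.

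## 1 Introduction

Fitting a subspace to data corrupted by outliers is a basic task in machine learning and computer vision [4]. It is hardest when the codimension $c$ is small. Dual Principal Component Pursuit (DPCP) [2, 3] treats this case by minimizing a non-smooth function of the normal vectors. Zhu et al. [1] solve DPCP on the Grassmannian at a linear rate and show that, on random data, it tolerates $M=N^2/\mathrm{poly}(D)$ outliers. However, $D$ noiseless inliers almost surely determine the subspace for every $M$. This raises the question of whether stronger efficient methods can pass the quadratic law.

The natural candidate is the SoS hierarchy, which underlies the algorithms of [6, 7] for a majority of outliers. Earlier hardness results do not settle its power here. Hardt and Moitra [5] treat worst-case data. The statistical query bound $\widetilde\Omega(\sqrt D/\alpha^2)$ of [8] concerns regression with a specially chosen outlier law. Low-degree calculations, as in [14], are only suggestive, and Jia and Vijayaraghavan [9] give a subspace recovery problem on which their prediction is wrong.

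On the other hand, SoS lower bounds are known for related hidden-direction models. They rest on pseudo-calibration [10] and graph matrices [11]. Ghosh et al. [12] obtain degree $D^{\Omega(1)}$ for a hidden $\pm1$ coordinate with $D^{3/2-\epsilon}$ points, short of the spectral threshold $D^2$. Diakonikolas et al. [13] reach $D^{(1-\epsilon)k/2}$ points when $k-1$ moments match, at degree about $\sqrt{\log D}$. Neither result gives the factor $1/\alpha^2$ that constitutes the quadratic law. Unlike ours, these results do not require a nearly Gaussian hidden law.

This paper contributes the following.

- Theorem 2 gives an unconditional SoS lower bound at level $r\ge\log^2D$ for up to $D^{k/2}/(\alpha^2r^{C})$ points. It assumes fixed codimension, polynomially many points, nearly Gaussian outliers, and $r^C\le\min\{D,1/\alpha\}$. The inlier equations hold exactly, and further constraints that are admissible in the sense of Definition 2 may be added.
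- For Gaussian outliers and $N\ge D$, Corollary 1 locates the SoS threshold at $M=N^2/D$ up to polylogarithmic factors. Beyond it, relaxations built from the residuals have a solution orthogonal to the true normals. For a planted vector with a small fraction of zeros, Corollary 2 gives the threshold $M=N^2/D^2$.
- Theorem 1 proves positivity of truncated, weakly reweighted moment functionals without graph matrices. Its tools are the three-term recurrence of orthogonal polynomials [15] and the matrix Freedman inequality [16].

## 2 Background and Notation

Let $\mathbb O(c,D)=\{B\in\mathbb R^{D\times c}:B^\top B=I\}$. Let $\gamma$ be the standard Gaussian law, $\varphi$ its density, and $h_\nu$ the orthonormal Hermite polynomials. We fix an integer $c\ge1$, an even $k\ge2$ and a constant $a_0\ge2$. Implicit constants depend only on these, and $D$ is sufficiently large.

**Definition 1** (Planted model). Let $0<\alpha\le1/4$. Let $\mathcal Q$ be a law on $\mathbb R^c$ with even density $(1+\alpha\eta)\varphi$, where
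$$|\eta(t)|\le a_0(1+\|t\|)^{a_0}e^{\alpha\|t\|^2}.$$
Assume that $\mathcal M=\alpha\delta_0+(1-\alpha)\mathcal Q$ has the same moments as $\gamma$ in all degrees below $k$. Draw $B^\star$ uniformly from $\mathbb O(c,D)$. Independently for $i\le L$, draw $w_i^\star\sim\mathrm{Bernoulli}(\alpha)$ and $z_i\sim\mathcal N(0,I_D)$, and set
$$x_i=B^\star t_i+(I-B^\star B^{\star\top})z_i,$$
where $t_i=0$ if $w_i^\star=1$ and $t_i\sim\mathcal Q$ otherwise.

We write $X=[x_1,\dots,x_L]$, $N=\alpha L$ and $M=L-N$. *Pure noise* means that $X$ has independent standard Gaussian entries. The pair $(B^\star,w^\star)$ solves
$$B^\top B=I,\qquad w_i^2=w_i,\qquad w_iB^\top x_i=0\quad(i\le L).\tag1$$
A relaxation should also know how many inliers there are and what outliers look like. We allow a broad class of such constraints.

**Definition 2.** Let $q=4r^3$. A polynomial $p(X,B,w)$ is *$r$-admissible* if its total degree is at most $r$, its coefficients are at most $D^r$ in absolute value, and $\mathbb E\,p(X,B^\star,w^\star)^q\le2^{-q}$ in the planted model.

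Given $X$ and a family $\mathcal C$ of polynomials, a *level-$r$ pseudo-solution* is a linear functional $\widetilde{\mathbb E}$ on polynomials in $(B,w)$ that has $\widetilde{\mathbb E}1=1$, vanishes on the ideal generated by (1), and satisfies
$$\widetilde{\mathbb E}F^2\ge0,\qquad\widetilde{\mathbb E}[(1-p^2)F^2]\ge0\qquad(\deg F\le r,\ p\in\mathcal C).$$

A pseudo-solution rules out every degree-$2r$ SoS refutation of (1) together with the inequalities $p^2\le1$. For example, admissible constraints can fix $\sum_iw_i$ to within $r^{O(1)}\sqrt N$ of its mean. They can also fix $\sum_i(1-w_i)\phi(B^\top x_i)$ to within $r^{O_\phi(1)}\sqrt L$ of its mean, for any fixed polynomial $\phi$.

Put $n=\lfloor D/(2c)\rfloor$. All subspaces $E\subseteq\mathbb R^n$ below have dimension at least $n/2$. We write $\sigma_E$ for the uniform probability measure on the unit sphere of $E$. The space $\mathcal P_j=\mathcal P_j(E)$ consists of the functions on that sphere given by polynomials of degree at most $j$ in $b\in\mathbb R^n$. A functional is *even* if it vanishes on odd polynomials.

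For $Y\in\mathbb R^{n\times s}$ and $n'=\dim E$, the *slice* of $\sigma_E$ is
$$\delta_Y\sigma_E:=z_E(Y)\,\sigma_{E\cap\ker Y^\top},\qquad z_E(Y)=\frac{2^{s/2}\,\Gamma(n'/2)}{\Gamma((n'-s)/2)}\det(Y^\top P_EY)^{-1/2},\tag2$$
where $P_E$ is the projector onto $E$. This is $\sigma_E$ multiplied by $\delta_0(Y^\top b)/\varphi(0)$. Slicing by $Y$ and then by $Y'$ equals slicing by $[Y,Y']$.

## 3 Pseudo-Solutions by Sequential Reweighting

We state a condition on moment functionals (§3.1), construct a candidate pseudo-solution (§3.2), and analyze it (§3.3). All proofs are in the supplementary material.

### 3.1 The $(\theta,K)$-Spreading Condition

**Definition 3.** An even functional $\Lambda$ is *$(\theta,K)$-spread* if $\Lambda(ff')$ is an inner product on $\mathcal P_K$ and, for all $j<K$ and $f_1,\dots,f_n\in\mathcal P_j$,
$$\min_{h\in\mathcal P_j}\Lambda\Big(\big(\textstyle\sum_ab_af_a-h\big)^2\Big)\le\theta^2\sum_a\Lambda(f_a^2).$$

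To interpret this, let $H_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$. Its elements have the parity of $j$. Multiplication by $b_a$ is symmetric, so on $\mathcal P_{K-1}$ it equals $C_a+C_a^\top$ with $C_a:H_j\to H_{j+1}$. The identity $\sum_a b_a^2=1$ and Definition 3 give
$$\sum_a\|C_af\|^2\le\|f\|^2,\qquad\sum_a\|C_a^\top f\|^2\le\theta^2\|f\|^2.\tag3$$
Thus every step that lowers the degree costs a factor $\theta$.

### 3.2 Construction

Given $r$, set
$$r_1=r^5,\quad r_2=r\,r_1^2,\quad r_3=r\,r_2^2,\quad\tau=r\,r_3^2=r^{47},\quad d=r^{54},\quad R=2\tau d.$$
We assume, for a sufficiently large constant $C=C(c,k,a_0)$, that
$$\frac1\alpha\le L\le D^{a_0},\qquad r\ge\log^2D,\qquad r^C\le\min\Big\{D,\ \frac1\alpha,\ \frac{D^{k/2}}{L\alpha^2}\Big\}.\tag4$$

**Lemma 1.** *Under (4), there are an even polynomial $g$ on $\mathbb R^c$ of degree at most $d$ and a number $\beta=\alpha r^{O(1)}$ such that*
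$$|g|\le\beta\ \text{ on }[-8\sqrt R,8\sqrt R]^c,\qquad\|g\|_{L^2(\gamma)}\le\beta,\tag5$$
*and $\int g\phi\,d\gamma=2\int\phi\,d(\mathcal M-\gamma)$ for all polynomials $\phi$ of degree at most $r_1$. The exponent in $\beta$ does not depend on $C$.*

Algorithm 1 is a variant of pseudo-calibration [10]. Half of the points carry the inlier equations, and the other half correct the moments. We write $w_T=\prod_{i\in T}w_i$.

---

**Algorithm 1** Construction of the functional $\mathcal L$

1. Draw $[O_1,\dots,O_c]$ uniformly from $\mathbb O(cn,D)$, in blocks of $n$ columns. Set $B(b)=[O_1b,\dots,O_cb]$ and $Y_i=[O_1^\top x_i,\dots,O_c^\top x_i]$, so that $B(b)^\top x_i=Y_i^\top b$.
2. Put each index in a set $I$ independently with probability $1/2$.
3. Set $\mu(b)=\sum_{S\subseteq I^c,\,|S|\le\tau}\ \prod_{i\in S}g(Y_i^\top b)$.
4. For $T\subseteq I$ with $|T|\le2r_1$, let $Y_T=[Y_i]_{i\in T}$ and $\Lambda_T(f)=(\delta_{Y_T}\sigma_{\mathbb R^n})(\mu f)$.
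5. After reducing by $w_i^2=w_i$, set $\mathcal L(w_Tf(B))=(2\alpha)^{|T|}\Lambda_T(f(B(b)))$ for these $T$, and $0$ for all other $T$.

---

By construction, $\mathcal L$ vanishes on the ideal generated by (1). The difficulty is positivity.

### 3.3 Positivity Analysis

#### 3.3.1 Reweighting

The density $\mu$ can be negative. Nevertheless, it acts as a positive density on squares of low degree.

**Theorem 1.** *There is a constant $C_1$ with the following property. Let $d,\tau,K$ be any positive integers with $\tau\ge K^2\log^2D$ and $R:=2\tau d\le D^{1/20}$, and put $\theta=2\sqrt{R/n}$. Let $g$ be an even polynomial on $\mathbb R^c$ of degree at most $d$ that satisfies (5) and is orthogonal in $L^2(\gamma)$ to all polynomials of degree below $k$. Assume*
$$L\le D^{a_0},\qquad\beta R^{C_1}\le1,\qquad L\beta^2R^{C_1}\le D^{k/2}.$$
*Form $\mu$ as in step 3 from at most $L$ independent standard Gaussian $n\times c$ matrices. Let $\Lambda_0$ be a fixed even functional on polynomials on the sphere of $E$, with $\frac12\sigma_E(f^2)\le\Lambda_0(f^2)\le\sigma_E(f^2)$ for $f\in\mathcal P_R$.*

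*Then, with probability at least $1-e^{-R}$, the functional $\Lambda(f)=\Lambda_0(\mu f)$ is $(2\theta,K)$-spread, and*
$$D^{-O(j^2)}\sigma_E(f^2)\le\Lambda(f^2)\le D^{O(j^2)}\sigma_E(f^2)\qquad(f\in\mathcal P_j,\ 1\le j\le K).\tag6$$

As in [10, 11], we factor the moment matrix as $U^\top QU$ and show that $Q$ is close to the identity. Here the factorization is exact over formal power series, and $Q$ alone determines the multiplication operators. A new point changes a diagonal block of $Q$ through words with at least $k/2$ lowering steps. By (3), this change has variance about $\beta^2D^{-k/2}$, which explains the threshold.

#### 3.3.2 Inlier variables and further constraints

**Proposition 1.** *Assume (4) and let $X$ be pure noise. With probability at least $1-D^{-r_2/25}$, we have $\mathcal L(1)>0$ and*
$$\mathcal L(F^2)\ge0\quad(\deg F\le r_1),\qquad\mathcal L(F^4)\le D^{O(r^2)}\mathcal L(F^2)^2\quad(\deg F\le r).$$

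On average, $\mathcal L$ reproduces all planted moments of degree at most $r_1$. Together with Proposition 1, this forces the admissible inequalities and gives the main result.

**Theorem 2.** *Consider a model as in Definition 1 and assume (4). Let $\mathcal C$ be any fixed family of at most $D^r$ $r$-admissible polynomials. If $X$ is pure noise, then a level-$r$ pseudo-solution exists with probability at least $1-e^{-r}$.*

A standard spectral argument shows that the bound on $L\alpha^2$ is nearly optimal.

**Proposition 2.** *Suppose $|\int h_\nu\,d\mathcal M|\ge\alpha/a_0$ for some $|\nu|=k$, $L\le D^{a_0}$, and $L\alpha^2\ge D^{k/2}\log^2D$. The polynomial*
$$p_\nu=(LD)^{-1/2}\sum_i\Big(h_\nu(B^\top x_i)-\int h_\nu\,d\mathcal M\Big)$$
*is $r$-admissible for $\log^2D\le r\le D^{1/C}$. With probability $1-o(1)$, pure noise has no level-$k$ pseudo-solution for $\{p_\nu\}$.*

## 4 Applications

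In this section $L\le D^{a_0}$, $\log^2D\le r\le D^{1/C}$, and $\mathcal C$ is a fixed family of at most $D^r$ $r$-admissible polynomials.

### 4.1 Robust Subspace Learning

Take $\mathcal Q=\gamma$ and $k=2$. Outliers are standard Gaussian in $\mathbb R^D$, and inliers are standard Gaussian in the subspace. Normalizing the points gives the random spherical model of [1], with a binomial number of inliers.

**Corollary 1.** *Let $N\ge D$.*

*(a) If $M\ge r^CN^2/D$, then pure noise has a level-$r$ pseudo-solution with probability at least $1-e^{-r}$.*

*(b) Suppose in addition that every $p\in\mathcal C$ depends only on $(B^\top X,w)$. With the same probability, planted data have a level-$r$ pseudo-solution with $\widetilde{\mathbb E}\|B^{\star\top}B\|_F^2=0$.*

*(c) The polynomial $p_0=(\|B^\top X\|_F^2-cM)/\sqrt{LD}$ is $r$-admissible. On planted data, with probability $1-o(1)$, every level-$2$ pseudo-solution for $\{p_0\}$ has*
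$$\widetilde{\mathbb E}\|B^{\star\top}B\|_F^2\ge c-O(\sqrt{MD}/N).$$

Part (c) uses only the information behind the spectral initialization of [1]. By (b), raising the level to $r$ gains at most a factor $r^{C}$ in the number of outliers. In particular, gaining a factor $D^\epsilon$ requires level $D^{\Omega(\epsilon)}$.

### 4.2 Co-Sparse Vectors

Take $c=1$ and $\mathcal Q=\mathcal N(0,1/(1-\alpha))$. The row space of $X$ is then spanned by $D-1$ Gaussian vectors and one Bernoulli–Gaussian vector with about $N$ zeros. This is the planted vector model [14] with a small fraction of zeros, a one-atom analogue of the dictionary model in [1]. The data have identity covariance, so $k=4$.

**Corollary 2.** *If $1\le N\le L/r^C$ and $N^2\le LD^2/r^C$, then pure noise has a level-$r$ pseudo-solution with probability at least $1-e^{-r}$. If $N^2\ge LD^2\log^2D$, then one admissible constraint makes level $4$ infeasible on pure noise with probability $1-o(1)$.*

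## 5 Conclusion and Discussion

We showed that, at fixed codimension, the quadratic outlier law is a barrier for SoS relaxations with admissible constraints, and we determined its dependence on $D$. Three questions are not settled here.

**Growing codimension.** Our proof loses a factor $r^{O(c)}$, so it says nothing when $c$ is a power of $D$.

**Constant inlier fractions.** We need $\alpha\le r^{-C}$. This is automatic in Corollary 1(a), but it excludes vectors with a constant fraction of zeros from Corollary 2.

**Other algorithms.** Theorem 2 concerns relaxations in the variables $(B,w)$. It does not cover arbitrary auxiliary variables or arbitrary polynomial-time algorithms.

## References

[1] Z. Zhu, T. Ding, M. C. Tsakiris, D. P. Robinson, R. Vidal. A linearly convergent method for non-smooth non-convex optimization on the Grassmannian with applications to robust subspace and dictionary learning. NeurIPS, 2019.

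[2] M. C. Tsakiris, R. Vidal. Dual principal component pursuit. JMLR, 2018.

[3] Z. Zhu, Y. Wang, D. P. Robinson, D. Naiman, R. Vidal, M. C. Tsakiris. Dual principal component pursuit: improved analysis and efficient algorithms. NeurIPS, 2018.

[4] G. Lerman, T. Maunu. An overview of robust subspace recovery. Proc. IEEE, 2018.

[5] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.

[6] A. Bakshi, P. K. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA, 2021.

[7] P. Raghavendra, M. Yau. List decodable subspace recovery. COLT, 2020.

[8] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

[9] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

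[10] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput., 2019.

[11] A. Potechin, G. Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253.

[12] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. FOCS, 2020.

[13] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. FOCS, 2024.

[14] C. Mao, A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[15] C. F. Dunkl, Y. Xu. *Orthogonal Polynomials of Several Variables*. Cambridge, 2nd ed., 2014.

[16] J. A. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.

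[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

---

# Supplementary Material

## A Preliminaries

Throughout, $\theta=2\sqrt{R/n}$ and $R\le D^{1/20}$, so $16\theta\le D^{-0.45}$. For $C$ large, (4) and Lemma 1 imply the hypotheses of Theorem 1 with $K=r_3$. We write $|f|_1$ for the sum of the absolute values of the coefficients of $f$.

We use the matrix Freedman inequality [16] in the following form. If $\xi_i$ are symmetric $m\times m$ martingale differences with $\|\xi_i\|\le u$ and $\|\sum_i\mathbb E_{i-1}\xi_i^2\|\le v$, then
$$\mathbb P\Big(\max_j\Big\|\sum_{i\le j}\xi_i\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2/2}{v+ux/3}\Big).\tag7$$

**Lemma 2.**

*(a) $\sigma_E$ is $(\theta/\sqrt2,R)$-spread.*

*(b) If $E'\subseteq E$ has codimension $c$ in $E$, then $\sigma_{E'}(f^2)\le\kappa_0\sigma_E(f^2)$ for $f\in\mathcal P_R$, with $\kappa_0=O(R^{2c})$.*

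*(c) For $1\le j\le R$, every $f\in\mathcal P_j$ has a representative of degree at most $j$ with $|f|_1\le D^{O(j)}\sigma_E(f^2)^{1/2}$.*

*(d) Let $\rho=\langle b,b'\rangle$ for independent $b,b'\sim\sigma_E$. For even $m\le R$ and $0\le s\le R$, we have $\mathbb E[\rho^m(1-\rho^2)^{-s/2}]\le2\theta^m$.*

*Proof.* Let $n'=\dim E$.

(a) Let $F$ be a spherical harmonic of degree $j+1$ on $E$. The degree-$j$ component of $b_aF$ is $\partial_aF/(n'+2j)$, and $\sum_a\|\partial_aF\|^2=(j+1)(n'+2j)\|F\|^2$. By duality, the squared spreading constant is $(j+1)/(n'+2j)\le2R/n$.

(b) By iteration, it suffices to treat $E'=E\cap e^\perp$ for a unit $e\in E$. The mean $\phi(t)$ of $f^2$ on $\{\langle e,b\rangle=t\}$ is a polynomial of degree at most $2R$, non-negative on $[-1,1]$. Expand it in Legendre polynomials on $|t|\le1/\sqrt{n'}$. This shows that $\phi(0)$ is at most $(2R+1)^2$ times its mean on that interval. There the density of $\langle e,b\rangle$ is $\Omega(\sqrt{n'})$.

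(c) Write $f=\sum_{l\le j}\langle A_l,b^{\otimes l}\rangle$ with traceless symmetric tensors on $E$. Then $\sigma_E(f^2)=\sum_l l!\,\|A_l\|_F^2/\prod_{i<l}(n'+2i)$, and $|f|_1\le\sum_ln^{l/2}\|A_l\|_F$.

(d) The density of $\rho$ is proportional to $(1-\rho^2)^{(n'-3)/2}$. The extra factor replaces $n'$ by $n'-s\ge n/4$ and changes the normalization by a factor at most $2$. In that dimension, $\mathbb E\rho^m\le(4m/n)^{m/2}$. ∎

**Hermite expansions.** Let $Y\in\mathbb R^{n\times s}$ be standard Gaussian. Let $u$ be a linear combination of the $h_\nu$ on $\mathbb R^s$ with $|\nu|=l$. For unit $b,b'$, we have $\mathbb E\,u(Y^\top b)u(Y^\top b')=\|u\|^2\langle b,b'\rangle^l$, and different degrees are uncorrelated. Hence, for every fixed linear map $\Psi$ from polynomials on the sphere to a Euclidean space,
$$\mathbb E\|\Psi(u(Y^\top b))\|^2=\|u\|^2\sum_{a_1,\dots,a_l}\|\Psi(b_{a_1}\cdots b_{a_l})\|^2.\tag8$$

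For polynomial $\Phi$, the co-area formula gives
$$\mathbb E\,(\delta_Y\sigma_E)(\Phi(Y,\cdot))=\int\mathbb E[\Phi(Y,b)\mid Y^\top b=0]\,d\sigma_E(b).\tag9$$
Put $u_l=\sum_{|\nu|=l}h_\nu(0)h_\nu$, which vanishes for odd $l$. Mehler's formula gives $\sum_l\|u_l\|^2\rho^l=(1-\rho^2)^{-s/2}$, so $\|u_l\|^2\le2^{s+l}$. The determinant in (2) is a product of independent $\chi^2$ variables with many degrees of freedom, so $z_E\in L^2$. Computing Hermite coefficients with (9) then yields, for polynomial $F$,
$$(\delta_Y\sigma_E)(F)=\sum_{l\ge0}\sigma_E\big(F\,u_l(Y^\top b)\big)\quad\text{in }L^2(Y).\tag{10}$$

**Lemma 3.** *Assume (4). Let $E$ and a polynomial $F$ with $|F|\le1$ on the sphere be fixed. Let $Y$ be independent of $\mu$, with $s\le2cr_1$ columns. For even $m\le r_3$,*
$$\mathbb E\Big(\sum_{l\ge m}\sigma_E\big(\mu F\,u_l(Y^\top b)\big)\Big)^2\le2^{s+2}(2\theta)^m.$$

*Proof.* Since $g$ is even and has no Hermite terms below degree $k$,
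$$0\le\mathbb E\,\mu(b)\mu(b')\le\sum_{j\le\tau}(L\beta^2\rho^k)^j.$$
Treating $|\rho|\le1/2$ and $|\rho|>1/2$ separately gives
$$0\le\sum_{l\ge m}\|u_l\|^2\rho^l\le2^s(2\rho)^m(1-\rho^2)^{-s/2}.$$
The second moment is at most the mean over $\rho$ of the product of these two bounds. Apply Lemma 2(d), using $m+k\tau\le R$ and $L\beta^2\theta^k\le1/2$. ∎

## B Proof of Lemma 1

Write $2(\mathcal M-\gamma)=\varphi\,\xi$, where
$$\xi=2\alpha\big[\delta_0/\varphi(0)+((1-\alpha)\eta-1)\,dt\big].$$
Let $\square=[-r^3,r^3]^c$. Since $c\alpha r^6\le1$, we have $|\xi|(\square)\le\alpha r^{O(1)}$. The function
$$g_1(t)=(2\pi)^{-c}\int_\square\int_\square e^{\mathrm i\langle\omega,t-t'\rangle}\,d\xi(t')\,d\omega$$
is real, even and bounded by $\alpha r^{O(1)}$.

Let $|\nu|\le r_1$, and recall that $\int e^{\mathrm i\langle\omega,t\rangle}h_\nu\,d\gamma=(\mathrm i\omega)^\nu e^{-\|\omega\|^2/2}/\sqrt{\nu!}$. In the resulting formula for $\int g_1h_\nu\,d\gamma$, extend first the $\omega$ integral and then the $t'$ integral to $\mathbb R^c$. By Fourier inversion, the result is $\int h_\nu\varphi\,d\xi$. Gaussian tails and the bound $|h_\nu(t)|\le(r_1+\|t\|)^{r_1}$ show that the error is at most $\alpha r^{O(r^5)}e^{-r^6/8}$.

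Let $g_2$ be the Taylor polynomial of $g_1$ of degree below $d$. Then
$$|g_1-g_2|\le\alpha r^{O(1)}(er^3\|t\|_1/d)^d.$$
Since $r^3\sqrt R=o(d)$, this is at most $\alpha2^{-d}$ both on the box in (5) and in $L^2(\gamma)$.

Finally, add to $g_2$ the combination of the $h_\nu$, $|\nu|\le r_1$, that cancels the errors in these Hermite coefficients. This correction is even. Its size on the box and in $L^2(\gamma)$ is at most $\alpha r^{O(r^5)}e^{-r^6/8}\le\alpha$. ∎

## C Proof of Theorem 1

Norms and transposes refer to the inner product $\Lambda_0(ff')$ on $\mathcal P_R=\bigoplus_{j\le R}H_j$. Let $P_j$ project onto $H_j$. By Lemma 2(a) and the comparison with $\sigma_E$, the functional $\Lambda_0$ is $(\theta,R)$-spread. Its raising operators $C_a$, set to zero on $H_R$, therefore satisfy (3).

**Step 1: formal factorization.** Number the Gaussian matrices $Y_1,Y_2,\dots$. For an indeterminate $\lambda$, put
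$$\Lambda^{(i)}(f)=\Lambda_0\Big(f\prod_{l\le i}\big(1+\lambda g(Y_l^\top b)\big)\Big).$$
Its Gram operator $G$ on $\mathcal P_R$ has constant term $I$. Over formal power series it thus factors uniquely as $G=U^\top QU$, with $Q$ block diagonal and $(U-I)\mathcal P_j\subseteq\mathcal P_{j-1}$. We claim that
$$Ub_aU^{-1}=J_a:=C_a+Q^{-1}C_a^\top Q\quad\text{on }\mathcal P_{R-1}.\tag{11}$$

Indeed, the left side maps $H_j$ into $\mathcal P_{j+1}$, and its top block is $C_a$ because $U$ is unipotent. It is symmetric for the form $\langle\cdot,Q\,\cdot\rangle$, which determines all its lowering blocks. Its diagonal blocks vanish because $\Lambda^{(i)}$ is even and $U^{-1}H_j$ has the parity of $j$.

Write $Q_{j,m}$ for the coefficient of $\lambda^m$ in the $j$th block of $Q$, and put $\zeta=1/(4d^2)$. Call time $i$ *good* if
$$2^m\|Q_{j,m}\|\le\zeta/\tau\qquad(1\le m\le\tau,\ j\le R-md).\tag{12}$$
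Time $0$ is good.

**Step 2: one new point.** Suppose the current time is good, and let $Y$ be the next matrix. Fix $m,j$ as in (12). For a series $A=\sum_pA_p\lambda^p$, set
$$\bar A_p=2^pA_p,\qquad\|A\|_*=\sum_{p<m}\|\bar A_p\|.$$
This seminorm is submultiplicative. Compress all operators to $\mathcal P_{j+d}$. Since $j+d\le R-(m-1)d$, we have $\|Q-I\|_*\le\zeta$ there.

Let $\Delta$ be the compression to $\mathcal P_j$ of $QU\,g(Y^\top b)\,U^{-1}$. It is symmetric. Its coefficients have mean zero, because $\mathbb E\,g(Y^\top b)=0$ for unit $b$. By (11), we may compute $\Delta$ by substituting $J_a$ for $b_a$, with factors in any order. We need two estimates.

*Size.* Call $Y$ *short* if each of its columns $y$ has $\|y\|\le2\sqrt n$. In that case (3) gives $\|\sum_ay_aC_a\|\le4\sqrt R$. Hence
$$\frac1{8\sqrt R}\sum_ay_aJ_a=A+A',$$
where $A$ is constant and symmetric, $\|A\|\le1$, and $\|A'\|_*\le2\zeta$. The recurrence for the Chebyshev polynomials $\mathsf T_l,\mathsf U_l$ gives
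$$\mathsf T_l(A+A')=\mathsf T_l(A)+\mathsf U_{l-1}(A)A'+2\sum_{p=1}^{l-1}\mathsf U_{l-1-p}(A)\,A'\,\mathsf T_p(A+A').$$
We have $\|\mathsf T_l(A)\|\le1$ and $\|\mathsf U_l(A)\|\le l+1$. By induction, $\|\mathsf T_l(A+A')\|_*\le1+2l^2\|A'\|_*\le2$ for $l\le d$.

Expand $g$ in products of Chebyshev polynomials on the box in (5). There are at most $(d+1)^c$ terms, each of total degree at most $d$ and with coefficient at most $2^c\beta$. Thus
$$\|\Delta\|_*\le\beta_1:=2(4d+4)^c\beta\quad\text{for short }Y.\tag{13}$$

*Variance.* The stacked operator $f\mapsto(J_af)_a$ is the sum of a raising part of norm at most $1$ and a lowering part of $*$-norm at most $2\theta$. Its $l$-fold iterate expands into $2^l$ words. A word that takes $H_j$ into $\mathcal P_j$ contains at least $l/2$ lowering steps. These words therefore contribute $*$-norm at most $(8\theta)^{l/2}$ in total.

Apply (8) to the Hermite components of $g$, whose degrees are at least $k$. Since $\|Q\|_*\le2$, this gives
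$$\mathbb E\|\bar\Delta_pf\|^2\le v\|f\|^2,\qquad v:=4\beta^2(8\theta)^k\qquad(f\in H_j,\ p<m).\tag{14}$$
We choose $C_1$ so that $\beta_1\le R^{-8}$ and $L\tau v\le R^{-8}$.

**Step 3: all times are good.** The new Gram operator on $\mathcal P_j$ is $U^\top(Q+\lambda\Delta)U$. The new $j$th block of $Q$ is therefore the Schur complement
$$Q_j+\lambda P_j\Delta P_j-\lambda^2V^\top WV.$$
Here $V=(I-P_j)\Delta P_j$, and $W$ inverts the compression of $Q+\lambda\Delta$ to $\mathcal P_{j-1}$. For short $Y$ we have $\|W\|_*\le2$. By Cauchy–Schwarz, for $f\in H_j$,
$$\Big|\sum_{p+p'+p''=m-2}\langle\bar V_pf,\bar W_{p'}\bar V_{p''}f\rangle\Big|\le2\sum_{p<m}\|\bar V_pf\|^2.$$
So the increment of $2^mQ_{j,m}$ lies between $2Z-8Z'$ and $2Z+8Z'$ in the semidefinite order, where
$$Z=P_j\bar\Delta_{m-1}P_j,\qquad Z'=\sum_{p<m}\bar V_p^\top\bar V_p\succeq0.$$
By (13), both have norm at most $\beta_1$ for short $Y$. Conditionally on the past, $\mathbb EZ=0$, and (14) gives $\mathbb EZ^2\preceq vI$ and $\mathbb EZ'\preceq\tau vI$.

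Replace $Z$ and $Z'$ by zero when $Y$ is not short or some earlier time was not good. Put $x=\zeta/(20\tau)\ge R^{-2}$. A matrix fails to be short with probability $e^{-\Omega(n)}$, so the conditional means of the $Z$'s have total norm at most $L\sqrt v\,e^{-\Omega(n)}\le x/2$. Those of the $Z'$'s have total norm at most $L\tau v\le x/2$.

Apply (7) to the two centered sequences. Their increments are at most $2R^{-8}$, their total variances are at most $R^{-8}$, and $\dim H_j\le n^R$. Outside an event of probability $4n^Re^{-R^4/4}$, all partial sums of the $Z$'s and of the $Z'$'s have norm at most $3x/2$.

Take a union bound over $j,m$, and exclude the event that some $Y_i$ is not short. At a first time that is not good, we would then have $2^m\|Q_{j,m}\|\le15x<\zeta/\tau$ for all $j,m$ in (12), a contradiction. Hence all times are good with probability at least $1-e^{-R}$.

**Step 4: evaluation at $\lambda=1$.** Work at the final time on $\mathcal P_K$, and now let $\|\cdot\|_*$ include all orders up to $\tau$. Since $K\le R-\tau d$, we have $\|Q-I\|_*\le\zeta$ and $\|J_a\|_*\le2$. By (11) and $U1=1$, we have $Uf=f(J)1$. Lemma 2(c) then gives $\|U|_{\mathcal P_j}\|_*\le D^{O(j)}$ for $1\le j\le K$.

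Let $\widehat G,\widehat U,\widehat Q$ be the sums of the coefficients of order at most $\tau$. Then $\widehat G$ is the Gram operator of $\Lambda$, and
$$\|\widehat Q-I\|\le\zeta,\qquad\|\widehat G-\widehat U^\top\widehat Q\widehat U\|\le2^{-\tau}\|U\|_*^2\|Q\|_*\le2^{-\tau}D^{O(K)}.$$
On $\mathcal P_j$ we have $(\widehat U-I)^{j+1}=0$, so $\|\widehat U^{-1}\|\le D^{O(j^2)}$ there. Since $\tau\ge K^2\log^2D$, it follows that
$$\tfrac12\|\widehat Uf\|^2\le\Lambda(f^2)\le2\|\widehat Uf\|^2\qquad(f\in\mathcal P_K).$$
This proves (6).

Finally, $\widehat U$ preserves each $\mathcal P_j$ and fixes top-degree components. For $f_a\in\mathcal P_j$, the minimum in Definition 3 is therefore at most
$$2\Big\|\sum_aC_aP_jf_a\Big\|^2\le2\theta^2\sum_a\|\widehat Uf_a\|^2\le4\theta^2\sum_a\Lambda(f_a^2).\qquad∎$$

## D Proof of Proposition 1

Condition on $I$ and $O_1,\dots,O_c$. The $Y_i$ are independent standard Gaussian matrices, and $\mu$ is independent of those with $i\in I$. All index sets below lie in $I$ and have size at most $2r_1$, so there are $D^{O(r_1)}$ of them. Put $E_T=\ker Y_T^\top$ and $z_T=z_{\mathbb R^n}(Y_T)$.

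**Step 1: each slice is positive.** Outside an event of probability $e^{-\Omega(n^{1/3})}$, all singular values of all $Y_T$ lie in $\sqrt n(1\pm n^{-1/3})$ [17]. Then $z_T\in[1/2,2]$ by (2).

By Lemma 2(b), Theorem 1 with $K=r_3$ applies to both
$$\Lambda_0=\sigma_{E_T}\qquad\text{and}\qquad\Lambda_0=\sigma_{E_T}-(2\kappa_0)^{-1}\sigma_{E_{T\cup\{i\}}}\quad(i\notin T).$$
Outside a further event of probability $D^{O(r_1)}e^{-R}$, each $\Lambda_T$ is $(2\theta,r_3)$-spread, satisfies (6), and obeys
$$\Lambda_{T\cup\{i\}}(f^2)\le\kappa\,\Lambda_T(f^2),\qquad\kappa=8\kappa_0,\quad\deg f\le r_3.\tag{15}$$

Let $\mathcal H_T$ be $\mathcal P_{r_2}(E_T)$ with the inner product $\Lambda_T(ff')$. For $V\subseteq T$, let $\mathcal E_{VT}:\mathcal H_T\to\mathcal H_V$ be the adjoint of restriction. Then
$$\mathcal E_{VW}\mathcal E_{WT}=\mathcal E_{VT},\qquad\|\mathcal E_{VT}\|^2\le\kappa^{|T\setminus V|}.\tag{16}$$

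**Step 2: two slices interact only through low degrees.** We claim that, outside an event of probability $D^{-r_2/20}$,
$$\big|\Lambda_{T\cup T'}(ff')-\Lambda_V(\mathcal E_{VT}f\cdot\mathcal E_{VT'}f')\big|\le D^{-r_2/25},\qquad V=T\cap T',\tag{17}$$
for all $|T|,|T'|\le r_1$ and all monomials $f,f'$ of degree at most $r_1$.

Put $A=T\setminus V$ and $\psi=\mathcal E_{VT'}f'$. If $A$ is empty, the difference is zero. Otherwise let $m_0$ and $m_1$ be the largest even integers not exceeding $r_2/2$ and $r_3/2$. Write $u_l$ for $u_l(Y_A^\top b)$ and put $u=\sum_{l<m_0}u_l$. For $W$ disjoint from $A$, (10) gives
$$e_W(F):=\Lambda_{W\cup A}(F)-\Lambda_W(uF)=\sum_{l\ge m_0}\Lambda_W(u_lF).$$

Since $\deg(uf)\le r_2$, adjointness gives $\Lambda_{T'}(uff')=\Lambda_V(uf\psi)$. It also gives $\Lambda_V(\mathcal E_{VT}f\cdot\psi)=\Lambda_T(f\psi)$. The difference in (17) therefore equals $e_{T'}(ff')-e_V(f\psi)$. We bound it in three parts.

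*The term $e_{T'}(ff')$.* By Lemma 3, $e_{T'}(ff')/z_{T'}$ has second moment at most $D^{-r_2/5}$.

*The terms of $e_V(f\psi)$ with $m_0\le l<m_1$.* Condition on everything except $Y_A$. Work on the event, independent of $Y_A$, that Step 1 holds for the subsets of $T'$. There $\Lambda_V(f^2)\Lambda_V(\psi^2)\le D^{O(r_1^2)}$ by (6) and (16).

Since $r_2+l\le r_3$, we may expand $b_{a_1}\cdots b_{a_l}\psi$ using the raising and lowering operators of $\Lambda_V$. Only words with at least $(l-r_1)/2$ lowering steps can pair with $f$. Hence
$$\sum_{a_1,\dots,a_l}\Lambda_V(f\psi\,b_{a_1}\cdots b_{a_l})^2\le4^l(2\theta)^{l-r_1}D^{O(r_1^2)}.$$
By (8), this part has conditional second moment at most $D^{O(r_1^2)}(16\theta)^{m_0}\le D^{-r_2/5}$.

Markov's inequality and a union bound make these first two parts at most $2D^{-r_2/20}$ each, for all choices, outside an event of probability $D^{O(r_1)-r_2/10}$.

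*The terms of $e_V(f\psi)$ with $l\ge m_1$.* Apply Lemma 3 and Markov's inequality to every monomial $F$ of degree at most $2r_2$. Outside an event of probability $D^{O(r_2)-r_3/10}$, we get $|\sum_{l\ge m_1}\Lambda_V(u_lF)|\le2D^{-r_3/20}$ for all $F,V,A$. By (6) and Lemma 2(c), $f\psi$ has a representative with $|f\psi|_1\le D^{O(r_2^2)}$. Since $r_3=r\,r_2^2$, this part is at most $D^{-r_2}$. This proves (17).

**Step 3: inclusion–exclusion.** Let $\deg F\le j$, where $1\le j\le r_1$. After substituting $B=B(b)$, write $F=\sum_Tw_Tf_T(b)$. We may drop the terms with $T\not\subseteq I$ and regard $f_T$ as an element of $\mathcal P_j(E_T)$, since neither operation changes $\mathcal L$ on multiples of $F$.

Put $\|F\|^2=\sum_T\Lambda_T(f_T^2)$ and $\pi=2\alpha$. By (6) and Lemma 2(c), we can choose representatives with
$$\sum_T|f_T|_1\le D^{O(j^2)}\|F\|.\tag{18}$$
We have $\mathcal L(F^2)=\sum_{T,T'}\pi^{|T\cup T'|}\Lambda_{T\cup T'}(f_Tf_{T'})$. By (17) and (18), this differs by at most $D^{-r_2/30}\|F\|^2$ from
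$$\Sigma=\sum_V\ \sum_{T\cap T'=V}\pi^{|T|+|T'|-|V|}\langle\mathcal E_{VT}f_T,\mathcal E_{VT'}f_{T'}\rangle_{\mathcal H_V}.$$

Define $G_W=\sum_{T\supseteq W}\pi^{|T\setminus W|}\mathcal E_{WT}f_T$, and insert the identity
$$\mathbf 1[T\cap T'=V]=\sum_{V\subseteq W\subseteq T\cap T'}(-1)^{|W\setminus V|}.$$
Using (16), we obtain
$$\Sigma=\sum_W\sum_{V\subseteq W}(-1)^{|W\setminus V|}\pi^{2|W|-|V|}\|\mathcal E_{VW}G_W\|^2\ \ge\ \sum_W\pi^{|W|}\big(2-(1+\pi\kappa)^{|W|}\big)\|G_W\|^2.$$
By (4), $\pi\kappa r_1\le1/3$, so the factor in parentheses is at least $1/2$.

Möbius inversion gives $f_T=\sum_{W\supseteq T}(-\pi)^{|W\setminus T|}\mathcal E_{TW}G_W$. Since $\pi\ge D^{-a_0}$, we conclude that $\Sigma\ge D^{-O(j)}\|F\|^2$. This dominates the error, so
$$\mathcal L(F^2)\ge D^{-O(j)}\|F\|^2.\tag{19}$$

Finally, (6) and Cauchy–Schwarz give $|\Lambda_T(f)|\le D^{O(r^2)}$ for monomials $f$ of degree at most $4r$. For $\deg F\le r$, (18) thus gives $\mathcal L(F^4)\le D^{O(r^2)}\|F\|^4$, and (19) completes the proof. ∎

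## E Proof of Theorem 2

**Calibration.** We first show that every polynomial $P$ of total degree at most $r_1$ satisfies
$$\mathbb E\,\mathcal L(P(X,\cdot,\cdot))=\mathbb E_{\rm planted}\,P(X,B^\star,w^\star).\tag{20}$$
It suffices to take $P=w_Tf(B)\prod_{i\in J}\phi_i(x_i)$ with $T\subseteq J$ and $|J|\le r_1$. Apply (9), and fix $B=B(b)$, which is uniform on $\mathbb O(c,D)$.

The terms of $\mu$ with $S\not\subseteq J$ have mean zero. Since $|J|\le\tau$, the truncation has no effect, and the expectation factors over $i\in J$. After averaging over $I$, an index in $T$ contributes
$$\tfrac12\cdot2\alpha\,\mathbb E[\phi_i(x)\mid B^\top x=0],$$
and an index in $J\setminus T$ contributes
$$\mathbb E\big[\phi_i(x)\big(1+\tfrac12g(B^\top x)\big)\big],$$
where $x\sim\mathcal N(0,I_D)$. By Lemma 1, these are the factors of the planted expectation. This proves (20).

**High moments of the constraints.** Let $\mathcal G$ be the event of Proposition 1. For $p\in\mathcal C$, put $Z=\mathcal L(p^q)$. The degree of $p^q$ is at most $4r^4\le r_1$. Hence $\mathbb EZ\le2^{-q}$, and $Z\ge0$ on $\mathcal G$.

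As a polynomial in $(b,w)$, $p^q$ has $D^{O(r_1)}$ coefficients, each of $L^4$ norm at most $D^{O(r_1)}$. Lemma 3 with $m=0$ bounds the $L^2$ norm of $\mathcal L$ on each monomial by $2^{O(r_1)}$. Hölder's inequality gives
$$\mathbb E|Z|\mathbf 1_{\mathcal G^c}\le D^{O(r_1)}\mathbb P(\mathcal G^c)^{1/4}\le2^{-q}.$$
Thus $\mathbb EZ\mathbf 1_{\mathcal G}\le2^{1-q}$. By Markov's inequality, $\mathcal G$ holds and $\mathcal L(p^q)\le2^{-q/2}$ for all $p\in\mathcal C$, except with probability at most $\mathbb P(\mathcal G^c)+D^r2^{1-q/2}\le e^{-r}$.

**The inequalities.** On this event, fix $F$ of degree at most $r$, and put $s_l=\mathcal L(F^2p^{2l})\ge0$ for $l\le q/4$. Cauchy–Schwarz gives $s_l^2\le s_{l-1}s_{l+1}$. It also gives
$$s_{q/4}\le\sqrt{\mathcal L(F^4)\,\mathcal L(p^q)}\le D^{O(r^2)}2^{-r^3}s_0\le s_0.$$
If $s_1>s_0$, log-convexity would make the sequence strictly increasing, a contradiction. Hence $\mathcal L((1-p^2)F^2)=s_0-s_1\ge0$, and $\widetilde{\mathbb E}=\mathcal L/\mathcal L(1)$ is a level-$r$ pseudo-solution. ∎

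## F Proof of Proposition 2

The law $\mathcal M$ is sub-Gaussian. By the Marcinkiewicz–Zygmund inequality, the sum in $p_\nu$ has planted $L^q$ norm at most $q^{O(1)}\sqrt L$. This gives admissibility.

Let $\mathbf H(x)=\mathbb E_z(x+\mathrm iz)^{\otimes k}$ with $z\sim\mathcal N(0,I_D)$, viewed as a symmetric $D^{k/2}\times D^{k/2}$ matrix. Modulo $B^\top B=I$,
$$\sqrt{\nu!}\,h_\nu(B^\top x)=v^\top\mathbf H(x)v',$$
where $v,v'$ are tensor products of columns of $B$ and have unit norm.

For Gaussian $x$, we have $\mathbb E\mathbf H=0$ and $\mathbb E\mathbf H^2\preceq k!\,D^{k/2}I$. Also $\|\mathbf H(x)\|=O(D^{k/2})$ when $\|x\|\le2\sqrt D$, and truncating to this event has an exponentially small effect. By (7), with probability $1-o(1)$,
$$\Big\|\sum_i\mathbf H(x_i)\Big\|=O\Big(\sqrt{LD^{k/2}\log D}\Big)=o(\alpha L).$$
Every level-$k$ pseudo-solution then has $|\widetilde{\mathbb E}\sum_ih_\nu(B^\top x_i)|=o(\alpha L)$. But $|\widetilde{\mathbb E}p_\nu|\le1$ forces this quantity to be at least $\alpha L/a_0-\sqrt{LD}$, a contradiction. ∎

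## G Proofs of Corollaries 1 and 2

**Corollary 1.** (a) We have $L\alpha^2=N^2/L\le D/r^C$ and $\alpha=N/L\le D/(r^CN)\le r^{-C}$. Thus (4) holds with $k=2$.

(b) Condition on $B^\star$. In Algorithm 1, choose $O_1,\dots,O_c$ orthogonal to $B^\star$, which is possible because $cn\le D-c$. The $Y_i$ are again independent standard Gaussian matrices, so Proposition 1 is unchanged. Each constraint is a polynomial in $(Y_i^\top b,w_i)_i$, so $\mathcal L(p^q)$ has the same law as in Section E. The same proof therefore gives a pseudo-solution, and $B^{\star\top}B(b)=0$ identically.

(c) Admissibility follows as in Section F. The planted points are sub-Gaussian with covariance $I-\alpha B^\star B^{\star\top}$, and $L\ge D$. The standard covariance bound [17] gives
$$\|XX^\top-LI+NB^\star B^{\star\top}\|=O(\sqrt{LD})$$
with probability $1-o(1)$. Therefore
$$cM+\sqrt{LD}\ \ge\ \widetilde{\mathbb E}\|B^\top X\|_F^2\ \ge\ cL-N\,\widetilde{\mathbb E}\|B^{\star\top}B\|_F^2-O(\sqrt{LD}).$$
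Rearrange and use $L\le4M/3$. ∎

**Corollary 2.** The density ratio $d\mathcal Q/d\gamma=\sqrt{1-\alpha}\,e^{\alpha t^2/2}$ satisfies the bound in Definition 1. The law $\mathcal M$ is even, with variance $1$ and fourth moment $3/(1-\alpha)$. Hence it matches $\gamma$ below degree $4$, and
$$\int h_4\,d\mathcal M=\frac{3\alpha}{(1-\alpha)\sqrt{24}}\ge\frac\alpha2.$$
Apply Theorem 2 and Proposition 2 with $k=4$. ∎
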